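# Reversible athermality of quantum processes at second order: the exact cost of adaptive formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Badhani, Dhanuja G.S. and Das showed that, under Gibbs preserving superchannels, a quantum channel can be distilled into identity channels, and formed from them in parallel, at one rate set by its free energy. Their theorem is of first order, and it omits adaptive formation, where each output is due before the next input arrives. For every finite-dimensional channel and every fixed purified-distance error in $(0,1)$, we determine the yield and the cost of $n$ uses up to $o(\sqrt n)$, both in parallel and adaptively. In particular, the theory remains reversible under adaptive use. The coefficient of $\sqrt n$ is an explicit quantile that depends on the smallest and largest variance of an optimal input. Adaptive formation costs more than parallel formation at this order exactly when these variances differ. We also characterize, in terms of their limiting energy distribution, the pure batteries from which an athermal channel can be formed adaptively with vanishing error, given $o(\sqrt n)$ further athermality. The main step is the construction of one causal simulator that works against all adaptive testers.

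## I. Introduction

In the resource theory of Refs. [1,2], the free object is the absolutely thermal channel $\mathcal T^\beta(\cdot)=\operatorname{tr}[\cdot]\gamma^\beta$. The golden unit is the identity channel $\mathrm{id}_m$, whose thermal counterpart is the uniformly mixing channel $\mathcal R^\pi$. Write
$$D:=D[\mathcal N\|\mathcal T^\beta]=\beta F^\beta[\mathcal N].$$
Ref. [1] defines four rates, for distillation and formation under parallel and adaptive use. Its reversibility theorem, which builds on Refs. [3,4], shows that three of them equal $D/2$. The adaptive formation rate is only bounded from below.

The remaining case has a specific difficulty. A parallel simulator reads all its inputs before it answers, so it cannot serve a user who feeds one output into the next input. The adaptive cost is a max-relative entropy smoothed over causal devices [5,6], and a single device must work for all users. Even without causality, exact normalization can raise the smoothing rate for a general pair of channels [7].

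Recent work has proved the channel Stein lemma at fixed error [8], an equipartition theorem with trace-preserving smoothing for suitable sets of free channels [9], and reversibility for pinched channels under time-covariant superchannels [10]. Simulation against adaptive users has been studied for entanglement [11] and for closed baths [12]. These results concern first-order rates. Second-order expansions are known for states [13] and, following Ref. [14], for parallel entanglement-assisted coding and simulation [15]. To our knowledge, the adaptive athermality cost has not been determined at second order.

### A. Main Results

Table I summarizes Theorem 1. It holds for all channels with finite input and output dimensions, which need not be equal.

| Task | Ref. [1], up to $o(n)$ | This work, up to $o(\sqrt n)$ |
|---|---|---|
| Parallel distillation | $nD$ | $nD+\sqrt n\,q_\parallel(\varepsilon^2)$ |
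| Adaptive distillation | $nD$ | $nD+\sqrt n\,q_{\rm ad}(\varepsilon^2)$ |
| Parallel formation | $nD$ | $nD+\sqrt n\,q_\parallel(1-\varepsilon^2)$ |
| Adaptive formation | at least $nD$ | $nD+\sqrt n\,q_{\rm ad}(1-\varepsilon^2)$ |

*Table I. The optimal value of $2\ln m$ for $n$ uses at fixed error $\varepsilon\in(0,1)$. The quantiles are given in Eq. (4).*

The last row is the main contribution. We prove it with a simulator whose memory is a particle on a line. One state of the memory reproduces the channel, and truncating that state lowers the cost at a loss of fidelity that is bounded uniformly over users. The construction also gives the converse for adaptive distillation, and a necessary and sufficient condition for formation from a pure battery (Theorem 2).

### B. Outline

Section II fixes notation. Section III describes the fluctuations of the free energy and introduces the operators used in the simulators. Section IV contains the theorems and compares them with earlier work. Section V lists open questions. The longer proofs are in the Appendix.

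## II. Preliminaries

Fix a channel $\mathcal N_{A'\to A}$ between finite-dimensional systems and the thermal state $\gamma=\gamma^\beta_A>0$. Let $U:A'\to AE$ be a minimal Stinespring isometry, so that the complementary channel obeys $\mathcal N^c(\mathbb 1)>0$. We write $\rho_E=\mathcal N^c(\rho)$.

Logarithms are natural. Logarithms and powers are taken on supports. We use $F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1^2$, also for unnormalized operators, together with $P=\sqrt{1-F}$ and
$$D_H^p(\rho\|\sigma)=-\ln\min\{\operatorname{tr}Q\sigma:\ 0\le Q\le\mathbb 1,\ \operatorname{tr}Q\rho\ge1-p\}.$$
The symbol $\xi$ denotes a standard normal variable, and $\Phi$ is its distribution function.

*Combs and testers.*— An $n$-round comb receives $A_k'$ and returns $A_k$ for $k=1,\dots,n$, keeping a memory. An operator $C=C_n\ge0$ is the Choi operator of a comb if and only if there are $C_k\ge0$ with
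$$\operatorname{tr}_{A_k}C_k=C_{k-1}\otimes\mathbb 1_{A'_k},\qquad C_0=1\tag{1}$$
[16]. If the comb first receives an extra input $I$, then $C_0=\mathbb 1_I$.

An adaptive tester supplies the inputs one at a time, using any quantum memory and private randomness. A parallel tester supplies them all at once, and so can be applied to any channel $A'^n\to A^n$. The tester's final state $\mathsf t(C)$ is a completely positive function of $C$. For $\bullet\in\{\parallel,\mathrm{ad}\}$, a *device* means a channel $A'^n\to A^n$ or a comb, respectively. We put
$$P_\bullet(C,C')=\sup_{\mathsf t}P(\mathsf t(C),\mathsf t(C')),$$
with the supremum over testers of the corresponding kind. The Choi operators of $n$ uses of $\mathcal N$ and $\mathcal T^\beta$ are $N_n$ and $T_n=(\mathbb 1\otimes\gamma)^{\otimes n}$.

*A norm for thermal domination.*— Let $\gamma=\sum_a\gamma_a|a\rangle\langle a|$. For $K:\mathcal X\to\mathcal Y\otimes A$ define
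$$K^\sharp=\sum_a\gamma_a^{-1/2}(\langle a|K)\otimes\langle a|:\ \mathcal X\otimes A\to\mathcal Y,\qquad\|K\|_\gamma=\|K^\sharp\|.$$
With $k$ outputs we use $\gamma^{\otimes k}$, and with none this is the operator norm. The map $K\mapsto K^\sharp$ respects tensor products, and compositions that leave earlier outputs untouched. Hence $\|\cdot\|_\gamma$ is submultiplicative under both.

If $J$ is the Choi operator of $\operatorname{tr}_{\mathcal Y}[K\cdot K^\dagger]$, then $\gamma^{-1/2}J\gamma^{-1/2}$ is the transpose of $K^{\sharp\dagger}K^\sharp$. Therefore
$$J\le\lambda\,\mathbb 1\otimes\gamma\iff\|K\|_\gamma^2\le\lambda.\tag{2}$$

## III. Fluctuations of the dynamical free energy

For $\rho\in\operatorname{St}(A')$ with purification $\psi_{RA'}$, put $\omega=\mathcal N(\psi)$ and $\bar\omega=\psi_R\otimes\gamma$. Define
$$f(\rho)=D(\omega\|\bar\omega),\qquad V(\rho)=\operatorname{tr}\big[\omega(\ln\omega-\ln\bar\omega-f(\rho))^2\big],$$
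so that $D=\max_\rho f(\rho)$. Identifying the vector $U|\psi\rangle$ with the operator $U\sqrt\rho$ gives
$$\begin{aligned}f(\rho)&=S(\rho)-S(\rho_E)-\operatorname{tr}[\mathcal N(\rho)\ln\gamma],\\ V(\rho)&=\big\|(\ln\rho_E-\ln\gamma-f(\rho))U\sqrt\rho-U\sqrt\rho\ln\rho\big\|_2^2.\end{aligned}\tag{3}$$
Both functions are continuous. For $V$, this follows from $\|(\ln(\rho_E+s)-\ln\rho_E)U\sqrt\rho\|_2^2\le s|E|$ for $s>0$, a consequence of $\ln(1+x)\le\sqrt x$.

**Definition 1.** Let $V_-$ and $V_+$ be the minimum and maximum of $V(\rho)$ over $\{\rho:f(\rho)=D\}$, and let $s_\pm=\sqrt{V_\pm}$. Put
$$\alpha_\parallel=\tfrac12,\qquad\alpha_{\rm ad}=\frac{s_-}{s_-+s_+},$$
with $\alpha_{\rm ad}=\frac12$ if $s_+=0$. Let $\Psi_\bullet$ be the distribution function of a variable that equals $-s_-|\xi|$ with probability $\alpha_\bullet$ and $s_+|\xi|$ otherwise. Its quantile function is
$$q_\bullet(p)=\begin{cases}s_-\Phi^{-1}\!\Big(\dfrac{p}{2\alpha_\bullet}\Big),&0<p\le\alpha_\bullet,\\[2mm]-s_+\Phi^{-1}\!\Big(\dfrac{1-p}{2(1-\alpha_\bullet)}\Big),&\alpha_\bullet<p<1.\end{cases}\tag{4}$$

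The function $q_\bullet$ is continuous. Thus $y<q_\bullet(p)$ implies $\Psi_\bullet(y)<p$, and $y>q_\bullet(p)$ implies $\Psi_\bullet(y)>p$.

Write $\Psi^v$ for $\Psi_{\rm ad}$ with $v_\pm$ in place of $V_\pm$. This law is weakly continuous in $v_\pm$. For $0<v_-\le v_+$, its density is proportional to $e^{-y^2/2v(y)}$, where $v(y)=v_-$ for $y<0$ and $v(y)=v_+$ otherwise. Differentiation shows that $u_0(t,y)=\Psi^v(y/\sqrt t)$ satisfies
$$\partial_tu_0=\tfrac12v(y)\,\partial_y^2u_0=\tfrac12\min_\pm\big(v_\pm\partial_y^2u_0\big).\tag{5}$$

### A. Frames

The simulators need a version of the log-likelihood ratio that does not depend on the input.

**Definition 2.** Fix $n\ge2$. A *frame* with drift $b$ is a state $\tau>0$ on $E$ and a Hermitian operator $\ell$ on $A'$ such that, with $L=\ln\tau-\ln\gamma$,
$$U^\dagger LU-\ell=b,\qquad\mathcal N^c(e^\ell)\le e^{D+1/n}\tau.$$

The inequality implies $e^\ell\le e^{D+1}\mathbb 1$, by taking the trace. It is equivalent to
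$$\|e^{-L/2}Ue^{\ell/2}\|_\gamma^2\le e^{D+1/n}.\tag{6}$$

**Lemma 1.** *Let $b$ be Hermitian, with $\|b\|\le1$ and $f(\rho)\le D+\operatorname{tr}\rho b$ for all states $\rho$. Then there is a frame with drift $b$ and $\|L\|,\|\ell\|\le c\ln n$, where $c$ depends only on $\mathcal N$ and $\gamma$.*

Let $(L_0,\ell_0)$ be the frame that the proof constructs for $b=0$. Its variance operator is
$$G=U^\dagger L_0^2U-\ell_0^2=(L_0U-U\ell_0)^\dagger(L_0U-U\ell_0)\ge0.$$

**Lemma 2.** *For every state $\rho$, with $\theta=D+1/n-f(\rho)$,*
$$\big|\sqrt{\operatorname{tr}\rho G}-\sqrt{V(\rho)}\big|\le c\sqrt{\theta\ln n},$$
*where $c$ depends only on $\mathcal N$ and $\gamma$.*

The proofs are in Appendices 1 and 2. From now on $h=n^{-1/2}$ and $\Lambda=\ln n$.

**Proposition 1.** *Fix $v_+>V_+$, and fix $v_-\in[0,V_-)$, or $v_-=0$ if $V_-=0$. Put $g_+(v)=v_+-v$ and $g_-(v)=v-v_-$. For large $n$ there are frames $(L_\pm,\ell_\pm)$ of norm $O(\Lambda)$ with drifts $b_\pm=\sqrt h\,g_\pm(G)$.*

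*Proof.* We have $\|b_\pm\|=O(\sqrt h\Lambda^2)$. The inequality required by Lemma 1 is clear when $f(\rho)\le D-\|b_\pm\|$. For the other states, Lemma 2 gives $\operatorname{tr}\rho G=V(\rho)+o(1)$ uniformly. Continuity and compactness put $V(\rho)$ within $o(1)$ of $[V_-,V_+]$. Hence $\operatorname{tr}\rho b_\pm\ge0$ for these states once $n$ is large. When $v_-=0$ we use $G\ge0$. ∎

## IV. Dynamical resource theory of athermality at second order

**Definition 3 (Distillation and formation).** A distillation protocol is a circuit with $n$ slots, called in parallel or adaptively, that implements a channel on $\mathbb C^m$. It must give exactly $\mathcal R^\pi$ when the slots hold $\mathcal T^\beta$. The yield $\mathrm{Dist}^\varepsilon_\bullet(n)$ is the largest $\ln m$ for which some protocol, with $\mathcal N$ in the slots, comes within purified channel distance $\varepsilon$ of $\mathrm{id}_m$.

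A formation protocol is a circuit with one slot, for a channel on $\mathbb C^m$, that implements a device. It must give exactly $T_n$ when the slot holds $\mathcal R^\pi$. The cost $\mathrm{Cost}^\varepsilon_\bullet(n)$ is the smallest $\ln m$ for which some protocol, with $\mathrm{id}_m$ in the slot, gives a device $C$ with $P_\bullet(C,N_n)\le\varepsilon$.

These are the tasks of Ref. [1]. The adaptive error criterion is not written out there, and we use the standard one [5,6].

**Theorem 1 (Second-order distillation and formation).** *For every finite-dimensional channel $\mathcal N$, every $\varepsilon\in(0,1)$ and $\bullet\in\{\parallel,\mathrm{ad}\}$,*
$$\begin{aligned}2\,\mathrm{Dist}^\varepsilon_\bullet(n)&=n\beta F^\beta[\mathcal N]+\sqrt n\,q_\bullet(\varepsilon^2)+o(\sqrt n),\\2\,\mathrm{Cost}^\varepsilon_\bullet(n)&=n\beta F^\beta[\mathcal N]+\sqrt n\,q_\bullet(1-\varepsilon^2)+o(\sqrt n).\end{aligned}$$

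The proof uses the one-shot quantities
$$\begin{aligned}D^p_{H,\bullet}(n)&=\sup_{\mathsf t}D_H^p(\mathsf t(N_n)\|\mathsf t(T_n)),\\D^\varepsilon_{\infty,\bullet}(n)&=\inf\{\ln\lambda:\ C\text{ a device},\ C\le\lambda T_n,\ P_\bullet(C,N_n)\le\varepsilon\}.\end{aligned}$$
The next lemma is essentially contained in Refs. [1,5,6].

**Lemma 3.** *The quantities $2\,\mathrm{Dist}^\varepsilon_\bullet$ and $2\,\mathrm{Cost}^\varepsilon_\bullet$ differ by at most $2\ln2$ from $D^{\varepsilon^2}_{H,\bullet}$ and $D^\varepsilon_{\infty,\bullet}$, respectively. For $p<1-\varepsilon^2$,*
$$D^p_{H,\bullet}(n)\le D^\varepsilon_{\infty,\bullet}(n)-2\ln\big(\sqrt{1-p}-\varepsilon\big).\tag{7}$$

*Proof.* The *entanglement test* sends half of a maximally entangled state through a channel on $\mathbb C^m$ and checks that the state is intact. It accepts $\mathrm{id}_m$ surely and $\mathcal R^\pi$ with probability $m^{-2}$.

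Applied after distillation, this test accepts $\mathcal N$ with probability at least $1-\varepsilon^2$ and $\mathcal T^\beta$ with probability $m^{-2}$. Conversely, a test with thermal acceptance at most $m^{-2}$ can be enlarged until equality holds. One then applies $\mathrm{id}_m$ on acceptance and a uniformly random nontrivial Weyl unitary otherwise.

Since $m^2\mathcal R^\pi-\mathrm{id}_m$ is completely positive, a formed device obeys $C\le m^2T_n$. Conversely, suppose $C\le m^2T_n$ with $m\ge2$. Apply the entanglement test to the slot. Run $C$ on acceptance and the device $(m^2T_n-C)/(m^2-1)$ otherwise. In both tasks, rounding changes $m$ by at most a factor of two.

Finally, monotonicity of fidelity under a binary measurement gives $|\sqrt{\operatorname{tr}Q\rho}-\sqrt{\operatorname{tr}Q\rho'}|\le P(\rho,\rho')$. If $\operatorname{tr}Q\,\mathsf t(N_n)\ge1-p$, it follows that $(\sqrt{1-p}-\varepsilon)^2\le\operatorname{tr}Q\,\mathsf t(C)\le\lambda\operatorname{tr}Q\,\mathsf t(T_n)$. ∎

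By Eq. (7), it is enough to construct good testers and good devices.

**Proposition 2 (Testers).** *If $\Psi_\bullet(y)<p<1$, then $D^p_{H,\bullet}(n)\ge nD+y\sqrt n$ for large $n$.*

**Proposition 3 (Causal simulator).** *Suppose $D>0$ and $\delta>0$. Let $y_0<\dots<y_r$ be continuity points of $\Psi_{\rm ad}$, and put $\nu_i=\Psi_{\rm ad}(y_i)-\Psi_{\rm ad}(y_{i-1})$. For large $n$ there is a comb $C$ with extra input $I=\mathbb C^r$ such that*
$$C\le\Omega\otimes T_n,\qquad\Omega=\sum_{i=1}^re^{nD+(y_i+\delta)\sqrt n}|i\rangle\langle i|,\tag{8}$$
*and, for every adaptive tester and every $x\in I$ with $\|x\|\le1$,*
$$\sqrt{F\big(\mathsf t(C[x]),\mathsf t(N_n)\big)}\ge\Big|\sum_i\sqrt{\nu_i}\,x_i\Big|-\delta.\tag{9}$$
*Here $C[x]$ is obtained by feeding $|x\rangle\langle x|$ into $I$.*

**Proposition 4 (Parallel simulator).** *If $y\ne0$, $\Psi_\parallel(y)>1-\varepsilon^2$ and $\delta>0$, then $D^\varepsilon_{\infty,\parallel}(n)\le nD+(y+\delta)\sqrt n+O(\ln n)$.*

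These propositions are proved in Appendices 3–5.

*Proof of Theorem 1.* If $D=0$, then $\mathcal N=\mathcal T^\beta$, $V_\pm=0$, and both one-shot quantities are bounded. Suppose $D>0$. Proposition 2 gives
$$\liminf_n\frac{D^p_{H,\bullet}(n)-nD}{\sqrt n}\ge q_\bullet(p).$$
Take any nonzero $y>q_\bullet(1-\varepsilon^2)$. In the parallel case apply Proposition 4. In the adaptive case apply Proposition 3 with $r=1$, $y_1=y$, $y_0$ sufficiently negative and $\delta$ small. Letting $\delta\to0$ and decreasing $y$ gives
$$\limsup_n\frac{D^\varepsilon_{\infty,\bullet}(n)-nD}{\sqrt n}\le q_\bullet(1-\varepsilon^2).$$
These bounds hold for all $p,\varepsilon\in(0,1)$. By Eq. (7) and the continuity of $q_\bullet$, each supplies the converse of the other. Lemma 3 completes the proof. ∎

**Corollary 1.** *For every finite-dimensional channel and $\varepsilon\in(0,1)$, the adaptive formation rate is $\frac\beta2F^\beta[\mathcal N]$, so all four rates of Ref. [1] coincide. The limit of $[\mathrm{Cost}^\varepsilon_{\rm ad}(n)-\mathrm{Cost}^\varepsilon_\parallel(n)]/\sqrt n$ is zero if $V_-=V_+$ and strictly positive otherwise.*

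*Proof.* If $V_-=V_+$, then $\alpha_{\rm ad}=\frac12$. Otherwise $\alpha_{\rm ad}<\frac12$, and Eq. (4) gives $q_{\rm ad}>q_\parallel$ throughout $(0,1)$. ∎

The second case occurs. Take $|A|=5$ and $\gamma=\mathbb 1/5$. Let $\mathcal N$ measure a qubit and prepare the distribution $(\frac14,\frac14,\frac14,\frac14,0)$ or $(\frac12,\frac18,\frac18,\frac18,\frac18)$, according to the outcome. Both basis inputs are optimal, with $D=\ln\frac54$. Their variances are $0$ and $\ln^22$.

### A. Formation from a pure battery

When $V_+>0$, the coefficient $q_{\rm ad}(1-\varepsilon^2)$ diverges as $\varepsilon\to0$. A battery with suitable energy fluctuations removes this divergence.

Let $\varphi_n$ be a pure state of a finite-dimensional system with thermal state $\gamma_n>0$, and put
$$Y_n=\frac{-\ln\gamma_n-nD}{\sqrt n}.$$
This is the battery's energy, shifted and rescaled. A formation protocol now receives the battery as well as a golden unit. It must give exactly $T_n$ when supplied with $\gamma_n$ and $\mathcal R^\pi$.

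**Theorem 2.** *Let $\mathcal N\ne\mathcal T^\beta$ be finite dimensional. Suppose that the law of $Y_n$ in the state $\varphi_n$ converges weakly to a law with distribution function $\Psi_B$. The following are equivalent.*

1. *From $\varphi_n$ and $\mathrm{id}_{m_n}$, with $\ln m_n=o(\sqrt n)$, one can form $n$ adaptive uses of $\mathcal N$ with error tending to zero.*
2. *$\Psi_B(y)\le\Psi_{\rm ad}(y)$ for every $y$.*

The proof is in Appendix 6. The weakest sufficient limit law is thus $\Psi_{\rm ad}$, whose mean is $\sqrt{2/\pi}\,(s_+-s_-)$.

### B. Remarks on earlier work

For preparation channels, Theorem 1 reduces to the expansions of Ref. [13]. Its parallel half is the counterpart, for a prescribed thermal output, of the results on entanglement-assisted coding and simulation in Ref. [15]. The pairing of $\varepsilon$ with $1-\varepsilon^2$ already appears in those works.

The adaptive tester of Proposition 2 is the timid/bold strategy that Wagner, Shende and Altuğ used for classical feedback coding [17]. Equation (5) is a form of Peng's $G$-heat equation [18]. What Proposition 3 adds is a causal quantum simulator that attains the same coefficient.

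The memory resembles the weight and the phase reference of Ref. [19]. Recording a fluctuating work cost generally dephases the implemented channel [20]. Our memory avoids this because its constant wave function is unchanged by shifts.

Suppose $V_-=V_+$ and the battery consists of $\lceil nD/D(\varphi\|\gamma_B)\rceil$ copies of a pure state $\varphi\ne\gamma_B$. Theorem 2 then allows vanishing error exactly when $\varphi$ and $\mathcal N$ have the same ratio of variance to relative entropy. This is the resonance condition known for state conversion with commuting targets [21].

## V. Discussion

The free energy and two variances determine distillation and formation through second order. Causality does not change the formation rate, and its price at order $\sqrt n$ is given by Eq. (4).

Our results concern Gibbs preserving protocols and the purified distance. We do not bound the $o(\sqrt n)$ term, and the proof of Theorem 2 uses the purity of the battery. Mixed batteries, direct conversion between two noisy channels, and the optimal error exponent of adaptive formation are not settled here.

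## Appendix: Detailed Proofs

### 1. Proof of Lemma 1

Let $\sigma$ maximize
$$f(\rho)-\operatorname{tr}\rho b+\frac{\ln\det\rho}{n|A'|}.$$
Then $\sigma>0$ and $\tau:=\mathcal N^c(\sigma)>0$. Put $Z=\sigma^{-1}/(n|A'|)$. By Eq. (3), stationarity reads
$$U^\dagger LU-\ln\sigma-b+Z=\mu\mathbb 1\tag{10}$$
for a real $\mu$. Taking the expectation in $\sigma$ gives $\mu=f(\sigma)-\operatorname{tr}\sigma b+1/n\le D+1/n$.

Set $\ell=U^\dagger LU-b=\ln\sigma-Z+\mu$. Since $Z\ge0$ commutes with $\sigma$, we have $e^\ell\le e^\mu\sigma$. Thus $(\tau,\ell)$ is a frame.

Let $\lambda$ and $c_0$ be the smallest eigenvalues of $\sigma$ and $\mathcal N^c(\mathbb 1)$. Then $\tau\ge\lambda c_0$, so $L\ge\ln(\lambda c_0)$. Evaluating Eq. (10) on an eigenvector for $\lambda$ gives
$$\|Z\|=\frac1{n|A'|\lambda}\le D+2-\ln c_0.\tag{11}$$
Hence $\sigma^{-1}$ and $\tau^{-1}$ have norm $O(n)$, and the bounds on $L$ and $\ell$ follow. ∎

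### 2. Proof of Lemma 2

Keep the notation above, with $b=0$. The expectation of Eq. (10) in $\rho$ is
$$\big[D(\rho\|\sigma)-D(\rho_E\|\tau)\big]+\operatorname{tr}\rho Z=\mu-f(\rho)\le\theta.\tag{12}$$
Both terms on the left are nonnegative.

We have $\sqrt{\operatorname{tr}\rho G}=\|(L_0U-U\ell_0)\sqrt\rho\|_2$. The operator inside this norm differs from the one in Eq. (3) by $X+U(Z-\mu+f(\rho))\sqrt\rho$, where
$$X=(\ln\tau-\ln\rho_E)U\sqrt\rho-U(\ln\sigma-\ln\rho)\sqrt\rho.$$
By Eqs. (11) and (12), the second summand has norm at most $\sqrt{\|Z\|\theta}+\theta=O(\sqrt\theta)$. We bound $X$ by the resolvent method of Petz, in the quantitative form of Carlen and Vershynina [22].

On Hilbert–Schmidt operators $\operatorname{supp}\rho\to AE$, define $\Delta x=U\sigma U^\dagger x\rho^{-1}$. On operators $\operatorname{supp}\rho_E\to E$, define $\Delta'x=\tau x\rho_E^{-1}$. The map $\mathcal Ix=(x\rho_E^{-1/2}\otimes\mathbb 1_A)U\sqrt\rho$ is an isometry from the second space to the first. It sends $\psi'=\sqrt{\rho_E}$ to $\psi=U\sqrt\rho$. With $a=x\rho_E^{-1/2}$ and $\Pi_\rho$ the support projector of $\rho$,
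$$\langle\mathcal Ix,\Delta\mathcal Ix\rangle=\operatorname{tr}[U\Pi_\rho U^\dagger a^\dagger U\sigma U^\dagger a]\le\operatorname{tr}[a^\dagger\tau a]=\langle x,\Delta'x\rangle.$$
It follows that $z_t=(\Delta+t)^{-1}\psi-\mathcal I(\Delta'+t)^{-1}\psi'$ satisfies
$$t\|z_t\|^2\le\langle z_t,(\Delta+t)z_t\rangle\le\langle\psi,(\Delta+t)^{-1}\psi\rangle-\langle\psi',(\Delta'+t)^{-1}\psi'\rangle.$$
The formula $-\ln x=\int_0^\infty[(x+t)^{-1}-(1+t)^{-1}]\,dt$ and Eq. (12) now give
$$X=\int_0^\infty z_t\,dt,\qquad\int_0^\infty t\|z_t\|^2dt\le\theta.$$

Split the first integral at $n^{-2}$ and $n^2$.

- The vector $\psi$ lies in the invariant subspace of operators with range in $\operatorname{ran}U$, on which $\Delta\ge\lambda$. Also $\Delta'\ge\lambda c_0$. So $\|z_t\|=O(n)$, and the first part is $O(1/n)$.
- By Cauchy–Schwarz, the middle part has norm at most $2\sqrt{\theta\ln n}$.
- The last part equals $\mathcal I\ln(1+\Delta'/n^2)\psi'-\ln(1+\Delta/n^2)\psi$. Its norm is at most $2/n$, because $\ln(1+x)\le\sqrt x$ and $\langle\psi,\Delta\psi\rangle,\langle\psi',\Delta'\psi'\rangle\le1$.

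Since $\theta\ge1/n$, the lemma follows. ∎

### 3. Proof of Proposition 2

The following consequence of pinching is standard (cf. Ref. [13]).

**Lemma 4.** *Fix $\rho$. There are measurements whose log-likelihood ratio $\mathsf L$, for $\omega^{\otimes k}$ against $\bar\omega^{\otimes k}$, satisfies $(\mathsf L-kf(\rho))/\sqrt k\Rightarrow\sqrt{V(\rho)}\,\xi$ under $\omega^{\otimes k}$.*

*Proof.* Put $\omega_k=\omega^{\otimes k}$. Let $\hat\omega$ be its pinching by the $d_k=\mathrm{poly}(k)$ eigenprojectors of $\bar\omega^{\otimes k}$, so that $\omega_k\le d_k\hat\omega$ [23]. Measure in a common eigenbasis of $\hat\omega$ and $\bar\omega^{\otimes k}$. Then
$$\mathbb Ee^{is\mathsf L}=\operatorname{tr}\big[\omega_k\hat\omega^{is}(\bar\omega^{\otimes k})^{-is}\big].$$

Let $(p_a,e_a)$ and $(\hat p_b,\hat e_b)$ be eigensystems of $\omega_k$ and $\hat\omega$. Let $R=\ln(p_a/\hat p_b)$ with probability $p_a|\langle e_a,\hat e_b\rangle|^2$. Then $\mathbb Ee^{-R}\le1$ and $\mathbb Ee^R=\operatorname{tr}\omega_k^2\hat\omega^{-1}\le d_k$, so $\mathbb E|R|\le\ln(1+d_k)$. Replacing $\hat\omega^{is}$ by $\omega_k^{is}$ changes the trace by at most
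$$\|\sqrt{\omega_k}(\hat\omega^{is}-\omega_k^{is})\|_2=\big(\mathbb E|1-e^{isR}|^2\big)^{1/2}\le\sqrt{2|s|\ln(1+d_k)}.$$
This tends to zero for $s=O(k^{-1/2})$. What remains is $(\operatorname{tr}\omega^{1+is}\bar\omega^{-is})^k$. It is the characteristic function of a sum of $k$ independent copies of a variable with mean $f(\rho)$ and variance $V(\rho)$, so the central limit theorem applies. ∎

In both cases below, the tester accepts when the log-likelihood ratio $\mathsf L$ of its whole record exceeds $nD+y\sqrt n$. The thermal acceptance probability is then at most $e^{-nD-y\sqrt n}$. Let $\rho_\pm$ be optimal inputs with variances $V_\pm$.

In the parallel case, use $\rho_-$ if $y<0$ and $\rho_+$ otherwise. By Lemma 4, the rejection probability has limit superior at most $\Psi_\parallel(y)<p$.

In the adaptive case, choose a continuity point $y'>y$ of $\Psi_{\rm ad}$ with $\Psi_{\rm ad}(y')<p$. Fix $\delta>0$ and an integer $r$. In this proof only, put $v_\pm=V_\pm+\delta^2$. Use $r$ blocks of length $k=\lfloor n/r\rfloor$, each measured as in Lemma 4. With private independent standard normals $\xi_i$, keep the score
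$$X_j=\sum_{i\le j}\Big(\frac{\mathsf L_i-kD}{\sqrt n}+\frac{\delta\xi_i}{\sqrt r}\Big).$$
Block $j+1$ uses $\rho_-$ if $X_j>y'$ and $\rho_+$ otherwise. This rule is the same under both hypotheses, so $\mathsf L=\sum_i\mathsf L_i$.

As $n\to\infty$, the scores converge in law to a Markov chain with centered Gaussian increments of variance $v(y'-X_j)/r$. Indeed, $X_0=0$ and the later limit scores have no atom at $y'$.

For $t\ge\delta^2$, the function $\partial_y^2u_0$ is uniformly Lipschitz in $y$, and $\partial_tu_0$ is uniformly Lipschitz in $t$. Taylor's theorem and Eq. (5) give
$$\mathbb E\,u_0\big(t,z-\sqrt{v(z)/r}\,\xi\big)=u_0(t+1/r,z)+O_\delta(r^{-3/2}).$$
Apply this $r$ times. For an independent variable $\mathsf Z$ with law $\Psi^v$, we obtain
$$\lim_n\Pr(X_r+\delta\mathsf Z\le y')=\Psi^v\big(y'/\sqrt{1+\delta^2}\big)+O_\delta(r^{-1/2}).$$
Put $\xi=r^{-1/2}\sum_i\xi_i$. For large $n$, rejection implies $X_r+\delta\mathsf Z\le y'$ or $\delta(\xi+\mathsf Z)>(y'-y)/2$. Taking $\delta$ small and then $r$ large makes the total probability less than $p$. ∎

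### 4. Proof of Proposition 3

*Weights.*— Fix $v_\pm$ as in Proposition 1 and $\zeta\in(0,1)$. Constants below may depend on these, but not on $n$, $t$ or $y$. Let $\mathsf Z$ have law $\Psi^v$, and let $\Sigma(y)=(1+e^{-y/\zeta})^{-1}$. For $\zeta^2\le t\le1+\zeta^2$ put
$$u(t,y)=\mathbb E\,\Sigma(y-\sqrt t\,\mathsf Z),\qquad w=\partial_yu.$$
Each $w(t,\cdot)$ is a positive probability density. Primes denote derivatives in $y$.

All derivatives of $\Sigma$ are $O(\Sigma')$, and $|\ln[\Sigma'(y-z)/\Sigma'(y)]|\le|z|/\zeta$. Since $\mathsf Z$ has Gaussian tails, $w$ is bounded above and below by positive multiples of $\Sigma'$. For the same reason, each partial derivative of $u$ of positive order is $O(w)$.

Convolving Eq. (5) with $\Sigma'$ gives $\partial_tu\le\frac12v_\pm u''$. The case $v_-=0$ follows by taking a limit. Hence the functions
$$a_\pm=\frac{\frac12v_\mp u''-\partial_tu}{(v_+-v_-)w}$$
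are nonnegative and bounded, with bounded derivatives. We also have
$$\sum_\pm a_\pm w\,g_\pm(v)=\tfrac12vu''-\partial_tu$$
for all real $v$, because both sides are affine in $v$ and agree at $v_\pm$. Differentiating in $y$ and substituting $G$ gives
$$\tfrac12w''G-\sum_\pm(a_\pm w)'g_\pm(G)=(\partial_tw)\,\mathbb 1.\tag{13}$$
The right side is a scalar. This cancellation is what makes the simulator work for every tester.

*One round.*— For a Hermitian matrix $M=\sum_s sQ_s$ and a vector-valued function $\phi$, define the controlled shift
$$(\mathsf S_M\phi)(y)=\sum_sQ_s\phi(y+hs).$$
For any weight $\tilde w\ge0$, a change of variables gives
$$\int\tilde w\,|\mathsf S_M\phi|^2dy=\int\langle\phi(y),\tilde w(y-hM)\phi(y)\rangle\,dy.\tag{14}$$
Let $j$ range over $\{0,+,-\}$. Put $\pi_\pm=\sqrt h\,a_\pm$ and $\pi_0=1-\pi_+-\pi_-$, which are probabilities for large $n$. Define
$$W_t=\sum_j\pi_j(t,y)\,\mathsf S_{L_j}U\mathsf S_{-\ell_j},\qquad\mathcal V=(1-3h^{3/2})\mathbb 1+h^{3/2}\sum_j\mathsf S_{-\ell_j},$$
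and $M_t=W_t\mathcal V$. The factor $\mathcal V$ damps rapid oscillations, like artificial viscosity in numerical schemes.

Write $\|\phi\|_t^2=\int w(t,y)|\phi(y)|^2dy$. Let $\mathbf 1$ be the constant function, and let $\mathcal E$ be multiplication by $e^{y/2h}$.

**Lemma 5.** *For large $n$ and $\zeta^2\le t\le1+\zeta^2-h^2$:*

*(a) $M_t(\mathbf 1\otimes x)=\mathbf 1\otimes Ux$ for all $x\in A'$.*

*(b) $\|M_t\phi\|_t^2\le(1+ch^{5/2}\Lambda^4)\|\phi\|_{t+h^2}^2$.*

*(c) $\|\mathcal EM_t\mathcal E^{-1}\|_\gamma^2\le\exp(D+ch^{3/2}\Lambda)$, where the memory carries the unweighted $L^2$ norm.*

*Proof.* Part (a) holds because shifts fix constant functions.

For (b), put $\phi_j=\mathsf S_{-\ell_j}\phi$ and $w_j=\pi_jw$. Convexity of the squared norm and Eq. (14) give
$$\|W_t\phi\|_t^2-\|\phi\|_t^2\le\sum_j\int\big\langle\phi_j,\big[U^\dagger w_j(y-hL_j)U-w_j(y-h\ell_j)\big]\phi_j\big\rangle\,dy.$$
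With $b_0=0$, Taylor's theorem shows that the bracket equals
$$-hw_j'b_j+\tfrac12h^2w_j''\,(U^\dagger L_j^2U-\ell_j^2)+O(h^3\Lambda^3)w=h^2R_j+O(h^{5/2}\Lambda^3)w,$$
where $R_0=\frac12w''G$ and $R_\pm=-(a_\pm w)'g_\pm(G)$. We have $\|R_j\|=O(\Lambda^2)w$, and $\sum_jR_j=\partial_tw$ by Eq. (13).

Abbreviate $\|\cdot\|_{t+h^2}$ to $\|\cdot\|$, which is uniformly equivalent to $\|\cdot\|_t$. Put $e(\phi)^2=\sum_j\|\phi_j-\phi\|^2$. By Eq. (14), $\|\phi_j\|^2\le(1+O(h\Lambda))\|\phi\|^2$. Replace $\phi_j$ by $\phi$ in the terms containing $R_j$, and use $w(t)+h^2\partial_tw(t)=w(t+h^2)+O(h^4)w$. The result is
$$\|W_t\phi\|_t^2\le\big(1+O(h^{5/2}\Lambda^3)\big)\|\phi\|^2+O(h^2\Lambda^2)\|\phi\|\,e(\phi).\tag{15}$$

For a convex combination, $\|\sum_ip_ix_i\|^2=\sum_ip_i\|x_i\|^2-\sum_{i<k}p_ip_k\|x_i-x_k\|^2$. Therefore
$$\|\mathcal V\phi\|^2\le\big(1+O(h^{5/2}\Lambda)\big)\|\phi\|^2-\tfrac12h^{3/2}e(\phi)^2.$$
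Also $e(\mathcal V\phi)\le e(\phi)+O(h^{3/2})\|\phi\|$. Applying Eq. (15) to $\mathcal V\phi$ gives
$$\|M_t\phi\|_t^2\le\big(1+O(h^{5/2}\Lambda^3)\big)\|\phi\|^2+O(h^2\Lambda^2)\|\phi\|\,e(\phi)-\tfrac12h^{3/2}e(\phi)^2.$$
Maximizing over the number $e(\phi)$ bounds the last two terms by $O(h^{5/2}\Lambda^4)\|\phi\|^2$. This proves (b).

For (c), note that $\mathcal E\mathsf S_M\mathcal E^{-1}=\mathsf S_Me^{-M/2}$. With $K_j=e^{-L_j/2}Ue^{\ell_j/2}$,
$$(\mathcal EW_t\mathcal E^{-1})^\sharp=\sum_j\pi_j\,\mathsf S_{\ln\tau_j}\,K_j^\sharp\,\mathsf S_{-\ell_j-\ln\gamma}.$$
In the last shift, $\ln\gamma$ acts on the copy of $A$ in the domain. Each $\pi_j$ is $O(\sqrt h)$-Lipschitz, and each shift has length $O(h\Lambda)$. By convexity and Eqs. (14) and (6), the image of $\phi$ has squared norm at most
$$e^{D+1/n}\sum_j\int\big(\pi_j+O(h^{3/2}\Lambda)\big)|\phi|^2dy=e^{D+1/n}\big(1+O(h^{3/2}\Lambda)\big)\int|\phi|^2dy.$$
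Finally, $\|\mathcal E\mathcal V\mathcal E^{-1}\|\le1+O(h^{3/2})$, because $e^{\ell_j}\le e^{D+1}$. ∎

*Normalization.*— The next lemma turns a probabilistic comb into a deterministic one. For a single round, one can simply fill the missing trace with $\gamma$ [7]. With several rounds, the intermediate operators in Eq. (1) must also be controlled.

**Lemma 6.** *Let $\Omega_0\ge\mathbb 1_I$. Suppose $0\le J\le\Omega_0\otimes T_n$ and $J\le C'$ for some comb $C'$ with extra input $I$. Then there is a comb $C$ with*
$$\tfrac n{n+1}J\le C\le(n+1)^2\,\Omega_0\otimes T_n.$$

*Proof.* The parallel sum $X:Y$ of positive operators is the positive operator determined by [24]
$$\langle z,(X:Y)z\rangle=\min_{z=a+b}\big[\langle a,Xa\rangle+\langle b,Yb\rangle\big].$$
This formula shows that $X:Y$ is monotone in both arguments and is bounded by each. It also gives $(X\otimes\mathbb 1):(Y\otimes\mathbb 1)=(X:Y)\otimes\mathbb 1$ and $\operatorname{tr}_A(X:Y)\le\operatorname{tr}_AX:\operatorname{tr}_AY$.

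Put $\Theta_k=n\Omega_0\otimes T_k$ and $X_k=C_k':\Theta_k$. By Eq. (1),
$$0\le R_k:=X_{k-1}\otimes\mathbb 1-\operatorname{tr}_{A_k}X_k\le\Theta_{k-1}\otimes\mathbb 1.$$
Define $Q_0=\mathbb 1-X_0$ and $Q_k=(Q_{k-1}\otimes\mathbb 1+R_k)\otimes\gamma$. The positive operators $C_k=X_k+Q_k$ satisfy the comb conditions. Induction gives $Q_k\le(k+1)\Theta_k$, so $C_n\le(n+2)\Theta_n$. Finally, $C_n\ge X_n\ge J:(nJ)=\frac n{n+1}J$. ∎

*The simulator.*— Put $t_k=1+\zeta^2-k/n$ and $\nu_i'=u(t_0,y_i)-u(t_0,y_{i-1})>0$. Choose $v_\pm$ so close to $V_\pm$, and $\zeta$ so small, that
$$\sum_i\big|\sqrt{\nu'_i}-\sqrt{\nu_i}\big|+\sqrt{u(\zeta^2,-\delta/2)}\le\delta/2.\tag{16}$$
After round $k$, the memory space is $\mathcal P_k=L^2(w(t_k,y)\,dy)$. The simulator has three parts.

- The isometry $\iota:I\to\mathcal P_0$ sends $|i\rangle$ to $\mathbf 1_{(y_{i-1},y_i]}/\sqrt{\nu_i'}$.
- Round $k$ applies $\kappa M_{t_k}:\mathcal P_{k-1}\otimes A'_k\to\mathcal P_k\otimes A_kE_k$, where $\kappa=(1+ch^{5/2}\Lambda^4)^{-1/2}$. It returns $A_k$ and keeps $E_k$.
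- At the end, the projector $\Pi$ onto $\{y\ge-\delta/2\}$ is applied, and $\mathcal P_nE^n$ is discarded.

By Lemma 5(b), each step is a contraction, and $\kappa^n\to1$. Complete each step to a channel by adding a flagged failure outcome. This shows that the Choi operator $J$ of the procedure is bounded by that of a comb.

*Cost.*— Write the total operator as
$$\kappa^n\,(\Pi\mathcal E^{-1})(\mathcal EM_{t_n}\mathcal E^{-1})\cdots(\mathcal EM_{t_1}\mathcal E^{-1})(\mathcal E\iota).$$
The map $\Pi\mathcal E^{-1}:L^2(dy)\to\mathcal P_n$ has squared norm $O(e^{\delta\sqrt n/2})$. The vectors $\mathcal E\iota|i\rangle$ are orthogonal in $L^2(dy)$, with squared norms $O(e^{y_i\sqrt n})$. Apply Lemma 5(c) and Eq. (2) to the total operator multiplied on the right by $\Omega^{-1/2}$. This gives
$$J\le\exp\big(-\tfrac12\delta\sqrt n+O(n^{1/4}\ln n)\big)\,\Omega\otimes T_n.$$
Since $D>0$, Lemma 6 applies for large $n$ with $\Omega_0=\Omega/(n+1)^2$. We obtain a comb $C\ge\frac n{n+1}J$ that satisfies Eq. (8).

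*Fidelity.*— By monotonicity of fidelity, we may assume that the tester starts in a pure state and applies isometries. Interleaving these with the $\kappa M_{t_k}$ gives a contraction $\mathcal J$ from $\mathcal P_0$ to the final joint space. By Lemma 5(a),
$$\mathcal J\mathbf 1=\kappa^n\,\Xi,\qquad\Xi=\mathbf 1\otimes\Xi_0,$$
where $\Xi_0$ purifies $\mathsf t(N_n)$. Both $\mathbf 1$ and $\Xi$ are unit vectors, so $\|\mathcal J^\dagger\Xi-\mathbf 1\|^2\le2-2\kappa^n$. Also $\|(\mathbb 1-\Pi)\Xi\|^2=u(\zeta^2,-\delta/2)$. Hence
$$|\langle\Xi,\Pi\mathcal J\iota x\rangle|\ge\Big|\sum_i\sqrt{\nu_i'}\,x_i\Big|-\sqrt{2-2\kappa^n}-\sqrt{u(\zeta^2,-\delta/2)}.$$
The vector $\Pi\mathcal J\iota x$ purifies $\mathsf t(J[x])$. Uhlmann's theorem, monotonicity of $F$ under operator order, and Eq. (16) now give Eq. (9). None of the error terms depends on the tester. ∎

### 5. Proof of Proposition 4

It suffices to treat small $\delta$. Take the frames of Proposition 1 and put $U_j(p)=e^{iphL_j}Ue^{-iph\ell_j}$. For a constant $a\ge0$ and a sign $j$, define
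$$W(p)=(1-a\sqrt h)U_0(p)+a\sqrt h\,U_j(p).$$
For large $n$ and real $p$, this is a contraction.

The frame identities give $U^\dagger W'(0)=ih^2a\,g_j(G)$. They also show that both $W'(0)^\dagger W'(0)$ and $-U^\dagger W''(0)$ equal $h^2G+O(h^{5/2}\Lambda^2)$. The $k$th derivative of $W$ is $O(h^k\Lambda^k)$. Thus
$$W(p)^\dagger W(q)=e^{h^2[i(q-p)a\,g_j(G)-(q-p)^2G/2]}+O\big(h^{5/2}\Lambda^4(1+|p|+|q|)^4\big).\tag{17}$$
The left side and the exponential are both contractions. Taking $n$th tensor powers therefore multiplies the error by at most $n$. It removes the factor $h^2$ from the exponent and replaces $G$ by $\bar G=\frac1n\sum_kG_{A'_k}$.

Choose a smooth function $0\le\chi\le1$ that equals $1$ on $[-\Lambda^3,y]$ and vanishes outside $[-\Lambda^3-1,y+\delta]$, with derivatives bounded independently of $n$. Write $\chi(x)=\int\hat\chi(p)e^{ipx}dp$, so that $\int|\hat\chi(p)|(1+|p|)^4dp=O(\Lambda^3)$. Put
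$$K_{a,j}=\int\hat\chi(p)\,W(p)^{\otimes n}dp.$$
Integrating the tensor power of Eq. (17) gives
$$|U^{\otimes n}-K_{a,j}|^2=\mathbb E\Big[1-\chi\big(a\,g_j(\bar G)+\sqrt{\bar G}\,\xi\big)\Big]^2+O(h^{1/2}\Lambda^{10}).$$
Every eigenvalue $v$ of $\bar G$ is $O(\Lambda^2)$. On its eigenspace, the expectation is therefore at most $\Pr(a\,g_j(v)+\sqrt v\,\xi>y)+o(1)$, uniformly in $v$.

To bound the cost, put $\chi_1(x)=e^{x/2h}\chi(x)$. Since $W(p)^{\otimes n}$ is a finite sum of exponentials,
$$K_{a,j}=\int\hat\chi_1(p)\,W\big(p+\tfrac i{2h}\big)^{\otimes n}dp.$$
Equation (6) gives $\|W(p+\frac i{2h})\|_\gamma^2\le e^{D+1/n}$. Also $\|\hat\chi_1\|_1=O(\|\chi_1\|_2+\|\chi_1'\|_2)$. Hence
$$\|K_{a,j}\|_\gamma^2\le\mathrm{poly}(n)\,e^{nD+(y+\delta)\sqrt n}.\tag{18}$$

Let $\Pi_+$ and $\Pi_-$ project onto $\bar G>v_++\delta$ and $\bar G<v_--\delta$, and let $\Pi_0=\mathbb 1-\Pi_+-\Pi_-$. By Chebyshev's inequality, we can fix $a$ so large that $\Pr(a\,g_\pm(v)+\sqrt v\,\xi>y)\le\delta^2$ on the respective ranges of $v$. Then
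$$K=K_{0,+}\Pi_0+K_{a,+}\Pi_++K_{a,-}\Pi_-$$
satisfies a bound of the form (18), and
$$\|U^{\otimes n}-K\|\le\sup_v\sqrt{\Pr(\sqrt v\,\xi>y)}+2\delta+o(1).$$
The supremum is over nonnegative $v\in[v_--\delta,v_++\delta]$. It tends to $\sqrt{1-\Psi_\parallel(y)}<\varepsilon$ as $v_\pm\to V_\pm$ and $\delta\to0$. We may thus assume $\|U^{\otimes n}-K\|\le\varepsilon$.

Now $|K|\ge1-\varepsilon$, so $K_1=K|K|^{-1}$ is an isometry. It has the same range as $K$, which gives $\|(\mathbb 1-K_1K_1^\dagger)U^{\otimes n}\|\le\varepsilon$. Hence $M=U^{\dagger\otimes n}K_1$ obeys $MM^\dagger\ge1-\varepsilon^2$. Write $M=\sqrt{MM^\dagger}\,R$ with $R$ unitary. The isometry $K_2=K_1R^\dagger$ satisfies
$$U^{\dagger\otimes n}K_2\ge\sqrt{1-\varepsilon^2},\qquad\|K_2\|_\gamma\le\frac{\|K\|_\gamma}{1-\varepsilon}.$$
By Uhlmann's theorem and Eq. (2), the channel with Stinespring isometry $K_2$ has the required error and cost. ∎

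### 6. Proof of Theorem 2

*(1) implies (2).*— Let $y<y'$, where $y$ is a continuity point of $\Psi_B$, and let $\Psi_{\rm ad}(y')<p<1$. Compose the protocol, with its golden unit inserted, with the test of Proposition 2. This gives an effect $Q$ on the battery with
$$\langle\varphi_n|Q|\varphi_n\rangle\ge1-p-o(1),\qquad\operatorname{tr}Q\gamma_n\le m_n^2\,e^{-nD-y'\sqrt n}.$$
The projector $\Pi=\{Y_n\le y\}$ satisfies $\Pi\le e^{nD+y\sqrt n}\gamma_n$. Therefore $\|\sqrt Q\,\Pi\varphi_n\|^2\le\operatorname{tr}Q\Pi\to0$, and so
$$1-p\le\lim_n\|(\mathbb 1-\Pi)\varphi_n\|^2=1-\Psi_B(y).$$
Thus $\Psi_B(y)\le\Psi_{\rm ad}(y')$, which is also trivially true if $\Psi_{\rm ad}(y')=1$. Right continuity gives (2).

*(2) implies (1).*— Fix $\delta>0$. Choose common continuity points $y_0<\dots<y_r$ of both laws, with gaps at most $\delta$ and $\sum_i\nu_i\ge1-\delta$. Realize the law of $Y_n$ by applying its quantile function to a uniform variable $\mathsf U$. On the support of this law put
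$$\chi_i(y)=\mathbf 1_{y>y_{i-1}}\Pr\big(\Psi_{\rm ad}(y_{i-1})<\mathsf U\le\Psi_{\rm ad}(y_i)\,\big|\,Y_n=y\big),$$
and put $\chi_i=0$ elsewhere. Then $\sum_i\chi_i\le1$. Since $\Pr(Y_n\le y_{i-1})\to\Psi_B(y_{i-1})\le\Psi_{\rm ad}(y_{i-1})$, the numbers $p_i=\mathbb E\chi_i(Y_n)$ converge to $\nu_i$.

By Cauchy–Schwarz,
$$K=\sum_{i:\,p_i>0}p_i^{-1/2}\,|i\rangle\langle\varphi_n|\chi_i(Y_n)$$
is a contraction. It satisfies
$$K\varphi_n=\sum_i\sqrt{p_i}\,|i\rangle,\qquad\langle i|K\gamma_nK^\dagger|i\rangle\le e^{-nD-y_{i-1}\sqrt n}.$$

Measure the battery with an instrument whose successful outcome has Kraus operator $K$. On success, feed the result into the comb of Proposition 3. On failure, run $T_n$. With the battery in the state $\varphi_n$, Eq. (9) gives root fidelity at least $1-2\delta-o(1)$ for every tester. With the battery in the state $\gamma_n$, Eq. (8) shows that we obtain a comb
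$$C^\gamma\le\big(1+re^{2\delta\sqrt n}\big)T_n\le m^2T_n,$$
for an integer $m\ge2$ with $\ln m=\delta\sqrt n+O(1)$.

Precede this procedure by the entanglement test on the golden unit. Run the procedure on acceptance, and the comb $(m^2T_n-C^\gamma)/(m^2-1)$ otherwise. The thermal resources now give exactly $T_n$, while the behavior with $\varphi_n$ and $\mathrm{id}_m$ is unchanged. Letting $\delta$ tend to zero sufficiently slowly with $n$ proves (1). ∎
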